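\documentclass[journal,9pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,framed}

\newcommand{\A}{\boldsymbol{\mathcal{A}}}
\newcommand{\obs}{\boldsymbol{y}}
\newcommand{\noise}{\boldsymbol{\varepsilon}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bB}{\mathbf{B}} \newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}} \newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}} \newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}} \newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}} \newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}} \newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}} \newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cC}{\mathcal{C}} \newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}} \newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\|#1\|}
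\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sz}{size}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{SpaRCS Revisited: A Short Convergence Proof for\\ Low Rank and Sparse Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kyrillidis and Cevher on the convergence of SpaRCS, a greedy method that recovers a low rank plus sparse matrix from noisy linear measurements. One elementary lemma on commuting projections controls both thresholding steps of the method, for rank and for sparsity alike. The rest is the normal equation of least squares. All six constants of the theorem improve. We also show by examples that three conventions in the printed statement must be read as in its original proof, since the statement is false otherwise.
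\end{abstract}

\section{Introduction}

Many data matrices consist of a few global patterns together with a few large, isolated entries. Separating the two parts from indirect measurements leads to the following task.

\textsc{Problem}. {\it Let $\bL^\ast\in\R^{m\times n}$ have rank at most $k$, and let $\bM^\ast\in\R^{m\times n}$ have at most $s$ non-zero entries. Estimate both matrices from}
\begin{equation}
\obs=\A(\bL^\ast+\bM^\ast)+\noise,
\end{equation}
{\it where the linear map $\A:\R^{m\times n}\to\R^p$ is known and the noise $\noise$ is arbitrary.}

Guarantees for this task are usually phrased through the restricted isometry property (RIP)
\begin{equation}\label{eq:rip}
(1-\delta)\nrm{\bX}^2\le\nrm{\A\bX}^2\le(1+\delta)\nrm{\bX}^2.
\end{equation}
We write $\delta_{4k}$ and $\delta_{4s}$ for the best $\delta$ over matrices of rank at most $4k$ and over $4s$-sparse matrices. The joint constant for sparsity $2s$ and rank $3k$ is $\delta_{2s+3k}$.

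\subsection{Greedy recovery under a single model}

CoSaMP \cite{NT} for sparse vectors and ADMiRA \cite{LB} for low rank matrices repeat three steps: select new directions, solve a least-squares problem, and prune. Their analyses bound the three steps in turn, and so does ours.

For vectors, Foucart \cite{F} shows that thresholding loses only a factor $\sqrt2$, by cancelling the indices common to the selected and the true support. Song, Xia and Liu \cite{SXL} use this device for both selection and pruning. It does not carry over directly to two column spaces, whose projections need not commute. For matrices, Luo, Han and Zhang \cite{LHZ} prove a related bound with factor $2$. Tirer and Giryes \cite{TG} treat general unions of subspaces under Gaussian measurements. Their contraction factor has the form $4\delta$ to leading order, which is too large for the sparse constant below.

\subsection{Recovering the two components together}

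SpaRCS, due to Waters, Sankaranarayanan and Baraniuk \cite{WSB}, runs the sparse and the low rank iteration side by side. Kyrillidis and Cevher study a version that selects $k$ directions and $s$ entries per step. Their main result \cite[Theorem 1]{KC} assumes
\begin{equation}\label{eq:hyp}
\delta_{4s}\le0.075,\qquad\delta_{4k}\le0.04,\qquad\delta_{2s+3k}\le0.07,
\end{equation}
together with an incoherence condition on the iterates, recalled in (\ref{eq:inc}). It concludes that
\begin{equation}\label{eq:KC}
\begin{aligned}
\nrm{\bL^\ast-\bL_{i+1}}&\le0.1605\,\nrm{\bL^\ast-\bL_i}+0.3376\,\nrm{\bM^\ast-\bM_i}+4.36\,\nrm{\noise},\\
\nrm{\bM^\ast-\bM_{i+1}}&\le0.3431\,\nrm{\bL^\ast-\bL_i}+0.1414\,\nrm{\bM^\ast-\bM_i}+4.45\,\nrm{\noise}.
\end{aligned}
\end{equation}
The proof in \cite{KC} is the only one we know. It obtains the first line from three long computations that import lemmas from three other papers, and it treats the second line by analogy. Later guarantees for this problem, such as those of Tanner and Vary \cite{TV}, concern other algorithms.

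\subsection{Contributions}

Our main observation is that the selected \emph{column} space should be compared with the true \emph{row} space. One projection then acts on the left and the other on the right. They commute, and Foucart's cancellation applies to matrices unchanged. This has two consequences.
\begin{itemize}
\item Both lines of (\ref{eq:KC}) follow from one short argument. It uses a single thresholding lemma twice and the normal equation once, and it imports no result beyond elementary linear algebra.
\item The same argument lowers all six constants, and it reaches (\ref{eq:KC}) under a weaker incoherence condition.
\end{itemize}

Section \ref{sec:alg} specifies the algorithm. Section \ref{sec:conv} states the theorem and derives it from three estimates. The Appendix contains the remaining proofs and the examples.

\textbf{Notation:} Norms are Frobenius or Euclidean. The orthogonal projection onto a subspace $\cS$ is $\cP_{\cS}$, and $P^\perp:=I-P$ for any orthogonal projection $P$. We treat the two \emph{blocks} of the problem together, using the following dictionary.
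\begin{center}
\begin{tabular}{l|cccccl}
block & $\bY$ & $\bY'$ & $\sz(\bX)$ & $r$ & $\delta$ & $\cC(\bX)$\\\hline
low rank & $\bL$ & $\bM$ & $\operatorname{rank}\bX$ & $k$ & $0.04$ & matrices with columns in the column space of $\bX$\\
sparse & $\bM$ & $\bL$ & $\nrm{\bX}_0$ & $s$ & $0.075$ & matrices supported within the support of $\bX$
\end{tabular}
\end{center}
Size is subadditive. We write $\cP_r(\bX)$ for any closest matrix to $\bX$ of size at most $r$. At iteration $i$, the error of the block under study is $\bE:=\bY^\ast-\bY_i$, and $\bE'$ is the error of the other block.

\section{The \textsc{SpaRCS} Algorithm}\label{sec:alg}

The algorithm attaches a subspace $\cT(\bX)$ to each matrix $\bX$. In the sparse block, $\cT(\bX)=\cC(\bX)$. In the low rank block, $\cT(\bX)$ is either $\cC(\bX)$ or the tangent space $\{\bX\bZ_1+\bZ_2\bX:\bZ_1\in\R^{n\times n},\,\bZ_2\in\R^{m\times m}\}$. Our proof covers both choices.

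\begin{framed}
\noindent\textbf{Algorithm 1 (SpaRCS).} Start from $\bL_0=\bM_0=0$. At iteration $i$, compute the descent direction $\bG_i=\A^\ast(\obs-\A(\bL_i+\bM_i))$. Then, in each block:
\begin{align*}
&\text{Select:}&&\bD=\cP_r\big(\cP_{\cT(\bY_i)}^\perp\bG_i\big),\qquad\cS=\cT(\bY_i)+\cT(\bD).\\
&\text{Fit:}&&\bV=\argmin_{\bX\in\cS}\nrm{\obs-\A(\bX+\bY'_i)}.\\
&\text{Prune:}&&\bY_{i+1}=\cP_r(\bV).
\end{align*}
\end{framed}

We use two facts about these subspaces.
\begin{itemize}
\item[(a)] $\bX\in\cC(\bX)\subseteq\cT(\bX)$, and elements of $\cT(\bX)$ have size at most $2\sz(\bX)$. So elements of $\cS$ have size at most $4r$.
\item[(b)] $\cP_{\cC(\bX)}^\perp$, $\cP_{\cT(\bX)}^\perp$ and $\cP_{\cS}^\perp$ do not increase size. Each of them deletes entries, or multiplies by a fixed matrix on one or both sides.
\end{itemize}

At three points the printed text of \cite{KC} differs from what its proof uses. We follow the proof and the companion paper \cite{KC2} on which it relies.
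\begin{enumerate}
\item The pseudocode in \cite{KC} thresholds the whole gradient. The proof of \cite[Lemma 2]{KC} selects directions orthogonal to the current ones, as in \cite[Algorithm 2]{KC2} and above. (We also read $\bM_{i+1}$ for the misprinted $\bM_i$ in Step 11 of that pseudocode.)
\item The text of \cite{KC} speaks of the span of a set of rank-one matrices. The corresponding projection in \cite{KC2} is onto the tangent space (Definition 2 there), or onto $\cC(\bX)$ as a cheaper option (Section 4.4 there).
\item The RIP is displayed in \cite{KC} without squares. The estimates there use (\ref{eq:rip}), as in \cite[Definition 3]{KC2}.
\end{enumerate}
These corrections are needed. Section \ref{app:ex} shows that (\ref{eq:KC}) is false if any one of the three points is taken literally.

\section{Convergence Guarantees}\label{sec:conv}

Some incoherence between the blocks is necessary. If $\A$ is the identity and $\bL^\ast=-\bM^\ast$ has one non-zero entry, then all noiseless iterates vanish and (\ref{eq:KC}) fails. For this reason the theorem of \cite{KC} is conditional: the remark that follows it requires the iterates to obey a cross-term bound with the joint RIP constant. The proof there applies this bound on the search space and on the part of the true subspace orthogonal to it. Under (\ref{eq:hyp}), the requirement gives, in each block,
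\begin{equation}\label{eq:inc}
|\ip{\A\bZ}{\A\bE'}|\le0.07\,\nrm{\bZ}\nrm{\bE'}\qquad\text{for }\bZ\in\cS\text{ and for }\bZ=\cP_{\cS}^\perp\bY^\ast.
\end{equation}
We keep the strength of this interaction as a parameter. Let $\theta_i\ge0$ be the least number such that, in both blocks,
\begin{equation}\label{eq:theta}
|\ip{\A\bZ}{\A\bE'}|\le\theta_i\nrm{\bZ}\nrm{\bE'}\qquad\text{for all }\bZ\in\cW:=\cS+\R\bY^\ast.
\end{equation}
Define $\mu_i$ in the same way, with $\ip{\bZ}{\bE'}$ in place of $\ip{\A\bZ}{\A\bE'}$.

\begin{lemma}\label{lem:cross}
Condition (\ref{eq:inc}) implies $\theta_i\le0.099$. Without (\ref{eq:inc}), if (\ref{eq:rip}) holds with constant $0.07$ for all sums of a $2s$-sparse matrix and a matrix of rank at most $3k$, then $\theta_i\le0.099+\mu_i$.
\end{lemma}

Only the first assertion is needed to recover the theorem of \cite{KC}. The second separates the isometry constant from the coherence, in the spirit of \cite{TV}.

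\begin{theorem}\label{thm:main}
If $\delta_{4k}\le0.04$ and $\delta_{4s}\le0.075$, then every iteration of Algorithm 1 satisfies
\begin{align*}
\nrm{\bL^\ast-\bL_{i+1}}&\le0.099\,\nrm{\bL^\ast-\bL_i}+3.13\,\theta_i\nrm{\bM^\ast-\bM_i}+3.2\,\nrm{\noise},\\
\nrm{\bM^\ast-\bM_{i+1}}&\le2.58\,\theta_i\nrm{\bL^\ast-\bL_i}+0.109\,\nrm{\bM^\ast-\bM_i}+2.68\,\nrm{\noise}.
\end{align*}
Hence (\ref{eq:KC}) holds whenever $\theta_i\le0.107$, and in particular under the hypotheses (\ref{eq:hyp}) and (\ref{eq:inc}) of \cite{KC}.
\end{theorem}

Under those hypotheses the two cross coefficients are below $0.310$ and $0.256$. The larger of the two errors is then multiplied by at most $0.41$ per iteration, up to an additive $3.2\nrm{\noise}$.

We now fix an iteration and a block. The other block acts as extra noise, so we put
\begin{equation}
\w:=\A\bE'+\noise,\qquad\eta:=\theta_i\nrm{\bE'}+\sqrt{1+\delta}\,\nrm{\noise}.
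\end{equation}
The proof tracks the two orthogonal parts of $\bY^\ast-\bV$. Their norms are
\[
\alpha:=\nrm{\cP_{\cS}^\perp\bY^\ast},\qquad\beta:=\nrm{\cP_{\cS}\bY^\ast-\bV}.
\]

\subsection{Subspace and support selection}

\begin{lemma}[Thresholding]\label{lem:thr}
Let $\sz(\bB)\le r$, let $\bH$ be arbitrary, and put $\bD=\cP_r(\bB+\bH)$. There is $\bZ\in\cC(\bD)+\R\bB$ with $\sz(\bZ)\le2r$ and $\nrm{\bZ}\le\sqrt2$ such that
\begin{equation}\label{eq:thr}
\nrm{\cP_{\cC(\bD)}^\perp\bB}\le\ip{\bZ}{\bH}.
\end{equation}
Moreover, $\nrm{\bB-\bD}^2\le3\nrm{\bH}^2$.
\end{lemma}

Thus one test matrix of small size measures what thresholding misses, and the RIP applies to that matrix. For the selection step this gives
\begin{equation}\label{eq:alpha}
\alpha\le\sqrt2\,\big(\delta\nrm{\bE}+\eta\big).
\end{equation}
The factor $\sqrt2$ matters. With $2$ in its place, the coefficient of $\nrm{\bE}$ in the sparse block would already be $0.15>0.1414$.

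\subsection{Least-squares estimates}

The normal equation of the fitting step gives
\begin{equation}\label{eq:beta}
(1-\delta)\beta\le\sqrt2\,\delta\alpha+\eta.
\end{equation}
The two lemmas and inequalities (\ref{eq:alpha}) and (\ref{eq:beta}) are proved in the Appendix.

\subsection{Pruning and proof of Theorem \ref{thm:main}}

We apply the last assertion of Lemma \ref{lem:thr} with $\bB+\bH=\bV$. In the low rank block, take $\bB=\bY^\ast$, so that $\nrm{\bH}^2=\alpha^2+\beta^2$. In the sparse block, take the $s$-sparse matrix $\bB=\cP_{\cS}\bY^\ast$, so that $\nrm{\bH}=\beta$. There $\bY_{i+1}\in\cS$, and so $\nrm{\bY^\ast-\bY_{i+1}}^2=\alpha^2+\nrm{\bB-\bY_{i+1}}^2$. In both cases
\begin{equation}\label{eq:prune}
\nrm{\bY^\ast-\bY_{i+1}}^2\le\kappa\alpha^2+3\beta^2,
\end{equation}
with $\kappa=3$ for rank and $\kappa=1$ for sparsity.

By (\ref{eq:alpha}) and (\ref{eq:beta}), $(1-\delta)\beta\le2\delta^2\nrm{\bE}+(1+2\delta)\eta$. Insert this and (\ref{eq:alpha}) into (\ref{eq:prune}). The triangle inequality in $\R^2$ yields
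\[
\nrm{\bY^\ast-\bY_{i+1}}\le\delta\sqrt{2\kappa+\frac{12\delta^2}{(1-\delta)^2}}\;\nrm{\bE}+\sqrt{2\kappa+\frac{3(1+2\delta)^2}{(1-\delta)^2}}\;\eta.
\]
For $(\kappa,\delta)=(3,0.04)$ the two coefficients are below $0.099$ and $3.13$. For $(\kappa,\delta)=(1,0.075)$ they are below $0.109$ and $2.58$. Since $3.13\sqrt{1.04}<3.2$ and $2.58\sqrt{1.075}<2.68$, both recursions follow. The last claim of the theorem follows from $3.13\cdot0.107<0.3376$, $2.58\cdot0.107<0.3431$ and Lemma \ref{lem:cross}. \hfill$\square$

\section{Conclusions}

When column spaces are compared with row spaces, thresholding by rank and thresholding by sparsity obey the same lemma with the same proof. This reduces the Kyrillidis--Cevher guarantee for SpaRCS to the three inequalities (\ref{eq:alpha})--(\ref{eq:prune}) and improves its constants. As in \cite{KC}, contraction depends on the iterates staying incoherent, which we do not derive from assumptions on $\bL^\ast$ and $\bM^\ast$ alone.

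\section{Appendix}

We use the standard polarization bound. If (\ref{eq:rip}) holds on the span of $\bX$ and $\bZ$, for instance if $\sz(\bX)+\sz(\bZ)\le4r$, then
\begin{equation}\label{eq:pol}
|\ip{\A\bX}{\A\bZ}-\ip{\bX}{\bZ}|\le\delta\nrm{\bX}\nrm{\bZ}.
\end{equation}
To see this, normalize $\bX$ and $\bZ$, apply (\ref{eq:rip}) to $\bX\pm\bZ$, and subtract. Also, (\ref{eq:theta}), (\ref{eq:rip}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:w}
|\ip{\A\bZ}{\w}|\le\eta\nrm{\bZ}\qquad\text{for }\bZ\in\cW\text{ with }\sz(\bZ)\le4r.
\end{equation}

\subsection{Proof of Lemma \ref{lem:cross}}

An orthogonal splitting $\bZ=\bZ_1+\bZ_2$ satisfies $\nrm{\bZ_1}+\nrm{\bZ_2}\le\sqrt2\nrm{\bZ}$, and $0.07\sqrt2<0.099$. For the first assertion, split $\bZ\in\cW$ into an element of $\cS$ and a multiple of $\cP_{\cS}^\perp\bY^\ast$, and apply (\ref{eq:inc}) to each part.

For the second, $\bZ\in\cW$ has rank at most $5k$ or at most $3s$ non-zero entries, according to the block. Split it into two orthogonal parts of rank at most $3k$, or with at most $2s$ entries. Then apply (\ref{eq:pol}), with constant $0.07$, to each part and $\bE'$. \hfill$\square$

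\subsection{Proof of Lemma \ref{lem:thr}}

Put $\bG=\bB+\bH$ and $P=\cP_{\cC(\bD)}$. Since $\cC(\bD)$ contains $\bD$ and consists of matrices of size at most $r$, we have $P\bG=\bD$. In the sparse block, let $R$ be the restriction to the support of $\bB$. In the low rank block, let $R$ be right multiplication by the orthogonal projector onto the row space of $\bB$. In both cases $R$ is an orthogonal projection that commutes with $P$, with $R\bB=\bB$ and $\sz(R\bG)\le r$.

The optimality of $\bD$ gives $\nrm{R\bG}^2\le\nrm{P\bG}^2$. Subtracting $\nrm{PR\bG}^2$ from both sides, we get
\[
\nrm{P^\perp R\bG}\le\nrm{PR^\perp\bG}=\nrm{PR^\perp\bH}.
\]
Let $\bZ_1$ and $\bZ_2$ be $PR^\perp\bH$ and $P^\perp\bB=P^\perp R\bB$ scaled to unit norm, a zero matrix being left as it is. They are orthogonal, have size at most $r$, and lie in $\cC(\bD)+\R\bB$. Now
\[
\nrm{P^\perp\bB}=\ip{\bZ_2}{\bG}-\ip{\bZ_2}{\bH}\le\nrm{P^\perp R\bG}-\ip{\bZ_2}{\bH}\le\ip{\bZ_1-\bZ_2}{\bH},
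\]
which is (\ref{eq:thr}) with $\bZ=\bZ_1-\bZ_2$. Finally, $\nrm{\bB-\bD}^2=\nrm{P^\perp\bB}^2+\nrm{P\bH}^2\le2\nrm{\bH}^2+\nrm{\bH}^2$. \hfill$\square$

\subsection{Proof of Inequality (\ref{eq:alpha})}

Write $\bG_i=\bE+\bH$ with $\bH=\A^\ast\A\bE-\bE+\A^\ast\w$, and put $\Pi=\cP_{\cT(\bY_i)}^\perp$. Since $\Pi\bY_i=0$, we have $\Pi\bG_i=\bB+\Pi\bH$, where $\bB=\Pi\bY^\ast$ has size at most $r$ by (b). Let $\bZ$ be given by Lemma \ref{lem:thr} for this sum.

The space $\cS$ contains $\cT(\bY_i)$ and $\cC(\bD)$. Hence $\cP_{\cC(\bD)}^\perp\bB$ differs from $\bY^\ast$ by an element of $\cS$, and $\bB$, $\bZ$ and $\Pi\bZ$ all lie in $\cW$. Both $\Pi\bZ$ and $\bE$ have size at most $2r$. So (\ref{eq:thr}), (\ref{eq:pol}) and (\ref{eq:w}) give
\[
\alpha\le\nrm{\cP_{\cC(\bD)}^\perp\bB}\le\ip{\Pi\bZ}{\bH}\le\big(\delta\nrm{\bE}+\eta\big)\nrm{\Pi\bZ},
\]
and $\nrm{\Pi\bZ}\le\sqrt2$. \hfill$\square$

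\subsection{Proof of Inequality (\ref{eq:beta})}

Put $\bN=\cP_{\cS}^\perp\bY^\ast$ and $\bF=\cP_{\cS}\bY^\ast-\bV\in\cS$. By (a), $\bF$ is a sum of two orthogonal matrices of size at most $2r$: divide its entries, or its singular value decomposition, in two. By (b), $\sz(\bN)\le r$. Since $\ip{\bF}{\bN}=0$, applying (\ref{eq:pol}) to each half gives $|\ip{\A\bF}{\A\bN}|\le\sqrt2\,\delta\alpha\beta$.

The least-squares residual $\A(\bF+\bN)+\w$ is orthogonal to $\A\bF$. With (\ref{eq:rip}) and (\ref{eq:w}), this gives
\[
(1-\delta)\beta^2\le\nrm{\A\bF}^2=-\ip{\A\bF}{\A\bN}-\ip{\A\bF}{\w}\le\big(\sqrt2\,\delta\alpha+\eta\big)\beta,
\]
which proves (\ref{eq:beta}). \hfill$\square$

\subsection{Counterexamples to the literal readings}\label{app:ex}

These examples concern the three points of Section \ref{sec:alg} and play no part in the proof. In each, $\noise=0$, the matrices $\bJ,\bK$ are orthonormal, and $\A$ is chosen so that
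\[
\A^\ast\A\bX=\bX+c\ip{\bX}{\bJ}\bK+c\ip{\bX}{\bK}\bJ.
\]
Then (\ref{eq:rip}) holds for all matrices with $\delta=c$. The last two examples have only one block, so (\ref{eq:inc}) holds trivially in them.

\emph{1) Thresholding the whole gradient.} Let $k=1$, $s=10^4$ and $c=0.04$. Using three diagonal blocks of order $s$, put
\[
\bJ=\operatorname{diag}(\mathbf{1}\mathbf{1}^T/s,0,0),\qquad\bK=\operatorname{diag}(0,I/\sqrt s,0),\qquad\bK'=\operatorname{diag}(0,0,I/\sqrt s).
\]
Take $\bL^\ast=\bJ$ and $\bM^\ast=\frac c2\bK'$. Then $\bG_0=\bJ+c\bK+\frac c2\bK'$, which leads to $\bL_1=\bL^\ast$ and $\bM_1=c\bK$. The $s$ largest entries of $\bG_1=\frac c2\bK'-c\bK-c^2\bJ$ again lie on the support of $\bK$, so $\bM_2$ is supported there. Hence
\[
\nrm{\bM^\ast-\bM_2}\ge c/2=\nrm{\bM^\ast-\bM_1}/\sqrt5,
\]
contrary to (\ref{eq:KC}). Condition (\ref{eq:inc}) holds in both iterations. Indeed $\theta_0=c$, and testing $\bG_1$ against matrices of rank at most $5$ gives $\theta_1\le c+\sqrt{5/s}<0.07$.

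\emph{2) Linear spans of rank-one matrices.} Let $m=n=2$, $k=1$, $s=0$ and $\cT(\bX)=\R\bX$. Take $\bL^\ast=\bJ=e_1e_1^T$ and $\bK=(e_1e_2^T+e_2e_1^T)/\sqrt2$, and let $c\to0$. The matrix $\bG_0=\bJ+c\bK$ is within $O(c^2)$ of rank one. So $\bL_1=\bJ+c\bK+O(c^2)$ and $\bG_1=-c\bK+O(c^2)$. By the normal equation, $\bG_1$ is already orthogonal to $\bL_1$.

The next selected direction $uv^T$, with $u,v$ unit vectors, satisfies $v=\pm(u_2,u_1)^T+o(1)$. Thus $\ip{uv^T}{\bK}^2=\frac12+o(1)$ and $\ip{uv^T}{\bJ}^2\le\frac14+o(1)$, whence $\nrm{\cP_{\cS}\bK}^2\le\frac23+o(1)$. The fit is $\bV=\bL_1-c\,\cP_{\cS}\bK+O(c^2)$. Pruning removes a term of norm $O(c)$ with singular vectors $\pm e_2+O(c)$, which changes $\ip{\bV}{\bK}$ by $O(c^2)$. Therefore
\[
\nrm{\bL^\ast-\bL_2}\ge\ip{\bL_2}{\bK}\ge\big(\tfrac13-o(1)\big)\nrm{\bL^\ast-\bL_1},
\]
contrary to (\ref{eq:KC}).

\emph{3) The RIP without squares.} Let $m=1$, $n=3$, $k=0$, $s=2$ and $c=0.13$. Take $\bJ=(1,0,0)$, $\bK=(0,-1,1)/\sqrt2$ and $\bM^\ast=(1,0.18,0)$. All singular values of $\A$ lie in $[0.93,1.07]$, so the unsquared form of (\ref{eq:hyp}) holds. Since $\bG_0\approx(0.983,0.088,0.092)$, the second entry is not selected. Hence $\nrm{\bM^\ast-\bM_1}\ge0.18>0.1414\,\nrm{\bM^\ast}$, contrary to (\ref{eq:KC}).

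\begin{thebibliography}{10}

\bibitem{NT} D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26(3):301--321, 2009.

\bibitem{LB} K. Lee and Y. Bresler. ADMiRA: Atomic decomposition for minimum rank approximation. \emph{IEEE Trans. Inform. Theory}, 56(9):4402--4416, 2010.

\bibitem{F} S. Foucart. Hard thresholding pursuit: An algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.}, 49(6):2543--2563, 2011.

\bibitem{SXL} C.-B. Song, S.-T. Xia, and X.-J. Liu. Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. arXiv:1309.6073, 2013.

\bibitem{LHZ} Y. Luo, R. Han, and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312, 2020.

\bibitem{TG} T. Tirer and R. Giryes. Generalizing CoSaMP to signals from a union of low dimensional linear subspaces. arXiv:1703.01920, 2017.

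\bibitem{WSB} A. E. Waters, A. C. Sankaranarayanan, and R. G. Baraniuk. SpaRCS: Recovering low-rank and sparse matrices from compressive measurements. In \emph{Advances in Neural Information Processing Systems 24}, pages 1089--1097, 2011.

\bibitem{KC} A. Kyrillidis and V. Cevher. Matrix ALPS: Accelerated low rank and sparse matrix reconstruction. arXiv:1203.3864, 2012.

\bibitem{TV} J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457, 2020.

\bibitem{KC2} A. Kyrillidis and V. Cevher. Matrix recipes for hard thresholding methods. arXiv:1203.4481, 2012.

\end{thebibliography}

\end{document}
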